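\documentclass[11pt,leqno]{article}
\usepackage{amsthm,amsmath,amsfonts}
\def\R{{\mathbb R}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Optimal Stochastic Harvesting of Many Independent Populations
up to the First Extinction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the harvesting of $n$ independent, identical diffusion populations
when the unit price is nonincreasing in the density and all harvesting stops
at the first extinction. We assume that the net yield rate is unimodal and
that the populations start at or above its peak. Apart from a borderline
case, we find the asymptotics as $n\to\infty$ of the gain over immediate
liquidation, both for fixed noise and for noise variance of order $1/\log n$.

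For Brownian populations with drift $\mu$, variance $\beta/\log n$, constant
price and discount rate $\rho$, started above $\beta/(2\mu)$, there is a sharp
transition at $\beta=1.708\ldots\mu^2/\rho$. Below it the first extinction
time under nearly optimal harvesting tends to infinity. Above it all
populations are run down together by an explicit finite deadline. For fixed
Brownian populations with a power price and a large initial density, the gain
per population is either zero or
$\kappa/(\log n+\frac12\log\log n+O(1))$, with $\kappa$ explicit.
\end{abstract}

\section{Introduction}

A harvester who manages several stocks may be answerable for all of them at
once. A mixed fishery can be closed when one species collapses, and a firm
can be wound up when one of its lines of business is ruined. Under such a
rule every additional stock brings income, but it also brings a new way of
losing the income from all the others. The harvester can respond by keeping
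every stock at a safer level, or by giving up on safety and running all the
stocks down. We ask which response is optimal, and what the right to harvest
is worth, when the number $n$ of populations is large.

For one population and a constant price, the optimal policy is typically
reflection at a fixed threshold (\cite{JS,AS}). If the price decreases with
the density, lump harvests have to be replaced by ``chattering'', that is, by
a limit of many small harvests in quick succession (\cite{A,SZ}). Several
populations are treated in \cite{LO} and, with density-dependent prices, by
Alvarez, Lungu and \O{}ksendal \cite{ALO}. Our question comes from two parts
of \cite{ALO}. Its Example~3.1 stops the harvest at the first extinction. Its
Section~4 shows, for $n$ independent populations, that the gain per
population over immediate chattering down to $0$ lies between $0$ and
$M\rho^{-1}(1-Ee^{-\rho T})$, where $M$ bounds the net yield rate and $T$ is
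the terminal time. In insurance mathematics, dividends up to the first ruin
have been studied for two branches which share their claims (\cite{CP,AMP})
and for collaborating lines with capital injections (\cite{BDG}). Without
control, the first of $n$ independent diffusions reaches a given level after
a time of order $1/\log n$, and finer asymptotics are known (\cite{WSL,L}).
The closest controlled problem with many particles that we know of is
Aldous' ``Up the River'' problem, solved in \cite{TT}. There the objective is
the number of survivors, and a single absorption has no effect in the limit.
We know of no earlier work on the harvesting or dividend problem up to the
first extinction as $n\to\infty$.

In this paper we find this limit for independent, identical populations with
a unimodal net yield rate, started at or above its peak. In Section~2 we show
that, apart from a borderline case, the $n$-dimensional singular control
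problem reduces to the choice of one deterministic deadline (Theorem~2.3). An
infinite deadline means sustained harvesting subject to a minimum stock, so
that a safe minimum standard in the spirit of \cite{CW} arises from risk
neutral optimization. In Section~3 we compute the transition between the two
kinds of policy for Brownian populations with small noise and a constant
price (Theorem~3.2). On the logarithmic scale, the largest number of
well-stocked populations that it pays to sustain is
$\exp(1.708\ldots\mu^2/(\rho\varepsilon^2))$, where $\varepsilon$ is the
volatility. In Section~4 we keep the noise fixed and find the second term of
the value for well-stocked Brownian populations with power prices, including
the price $x^{-1/2}$ of \cite{ALO} (Theorem~4.1). The $\log\log n$ correction
has the opposite sign to the one in the uncontrolled extinction time.

\section{The main result}

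Let $B=(B_1,\ldots,B_n)$ be a standard Brownian motion with respect to a
filtration $\{\mathcal F_t\}$ satisfying the usual conditions. A
\emph{harvesting strategy} is an adapted, right-continuous process $\gamma$
in $\R^n$ with nondecreasing components and $\gamma(0^-)=0$. The densities of
the populations satisfy
\begin{equation}
dX_i(t)=b(X_i(t))dt+\varepsilon\sigma(X_i(t))dB_i(t)-d\gamma_i(t),
\qquad X_i(0^-)=x_i>0 .
\end{equation}
Here $\varepsilon>0$, and $b$ and $\sigma>0$ are locally Lipschitz on
$[0,\infty)$, with $\max(b(y),\sigma(y))\le C(1+y)$. We extend them as
constants to $(-\infty,0]$. The \emph{price} $\pi\in C^1(0,\infty)$ is
positive, nonincreasing and integrable at $0$. With $\rho>0$ and
$T=\inf\{t\ge0;\ \min_iX_i(t)\le0\}$, the problem is
\begin{equation}
\Phi_n=\sup_\gamma J^{(\gamma)},\qquad
J^{(\gamma)}=E\Big[\int_{[0,T)}e^{-\rho t}\sum_{i=1}^n
\pi(X_i(t^-))\,d\gamma_i(t)\Big].
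\end{equation}
Put $\Pi(y)=\int_0^y\pi(v)dv$. This is the income from chattering one
population from $y$ down to $0$. We study the \emph{premium per population}
\begin{equation}
W_n=\frac1n\Big(\Phi_n-\sum_{i=1}^n\Pi(x_i)\Big).
\end{equation}
We assume that the \emph{net yield rate}
\begin{equation}
G=\tfrac12\varepsilon^2\sigma^2\pi'+b\pi-\rho\Pi
\end{equation}
is bounded above. For stopping times $\tau\le T$ we write
\[
R(\gamma,\tau)=E\Big[\int_0^\tau e^{-\rho t}\frac1n\sum_{i=1}^nG(X_i(t))dt\Big].
\]
The pair $(\gamma,\tau)$ is called \emph{confined} if $\tau$ is bounded and
there are constants $0<a<a'$ such that $x_i$ and $X_i(t)$ belong to $[a,a']$
for all $i$ and all $t<\tau$. Part a) of the first lemma is the bound of
\cite[Section~4]{ALO}. Part b) says that chattering turns it into an equality.

\begin{lemma}\label{rep}
{\bf a)} For every $\gamma$ we have
$J^{(\gamma)}\le\sum_i\Pi(x_i)+nR(\gamma,T)$.

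\noindent{\bf b)} $W_n$ is the supremum of $R(\gamma,\tau)$ over all confined
pairs. It suffices to use pairs in which $\gamma$ is continuous and
$\gamma(0)=0$.
\end{lemma}

\begin{proof}
Since $\Pi$ is concave, It\^o's formula gives, for a confined pair,
\begin{equation}\label{ito}
E\sum_i\Big[\int_{[0,\tau)}e^{-\rho t}\pi(X_i(t^-))d\gamma_i
+e^{-\rho\tau}\Pi(X_i(\tau^-))\Big]\le\sum_i\Pi(x_i)+nR(\gamma,\tau),
\end{equation}
with equality if $\gamma$ has no jumps. Apply this to
$\tau_k=k\wedge\inf\{t;X(t)\notin(1/k,k)^n\}$. The intervals $[0,\tau_k)$
increase to $[0,T)$, and $G$ is bounded above. This proves a), and shows that
$W_n$ is at most the supremum in b).

Next we remove the jumps from a confined pair. Stop when $|\gamma|$ reaches a
large constant, which changes $R$ arbitrarily little, and freeze $\gamma$ at
the value $\gamma(\tau^-)$ from time $\tau$ on. Then $\gamma$ is bounded. Let
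$\gamma^m(t)=m\int_{t-1/m}^t\gamma(u)du$, where $\gamma=0$ at negative times.
This strategy is continuous, $\gamma^m\le\gamma$, and
$\gamma^m(t)\to\gamma(t^-)$. Let $X^m$ be its state process, and put
\[
V^m=(X^m+\gamma^m)-(X+\gamma),\qquad
\tau^m=\tau\wedge\inf\{t;|V^m(t)|\ge a/2\}.
\]
The pairs $(\gamma^m,\tau^m)$ are confined, with bounds independent of $m$.
By Gronwall's inequality,
$E\sup_{t\le\tau^m}|V^m|^2\le CE\int_0^\tau|\gamma-\gamma^m|^2dt\to0$.
Hence $R(\gamma^m,\tau^m)\to R(\gamma,\tau)$.

Finally take a confined pair without jumps and $0<\eta<1$. After $\tau$,
harvest population $i$ at the rate $m(1-\eta)X_i(\tau)$ for a time $1/m$. As
$m\to\infty$, the income from this phase tends in probability to
$e^{-\rho\tau}\sum_i[\Pi(X_i(\tau))-\Pi(\eta X_i(\tau))]$. Use Fatou's lemma,
let $\eta\to0$, and use the equality in \eqref{ito}. We get
$W_n\ge R(\gamma,\tau)$.
\end{proof}

In particular $W_n=0$ if $G\le0$. Let $p(y,s)$ be the probability that an
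unharvested population of density $y$ is extinct by time $s$. By the
comparison theorem, $p$ is nonincreasing in $y$, and harvesting can only
lower a path. Since the $B_i$ are independent, every strategy satisfies
\begin{equation}\label{comp}
P(T>t+s\mid\mathcal F_t)\le\exp\Big(-\sum_ip(X_i(t),s)\Big)
\qquad\hbox{on }\{t<T\}.
\end{equation}

\paragraph{Remark}
The problem does not split into one-dimensional problems. Since
$\sigma(0)>0$, Lemma~\ref{rep} and \eqref{comp} show that $W_2\to0$ when
either $x_1$ or $x_2$ tends to $0$. So if $W_2$ is a function of $x_1$ plus a
function of $x_2$, it vanishes identically. But $W_2>0$ at $(y,y)$ whenever
$G(y)>0$, as one sees by taking $\gamma=0$ and $\tau$ small. The additive
formula stated in \cite[Theorem~3.2~b)]{ALO} therefore cannot hold for two
identical populations under the first extinction rule. We do not use it.
\bigskip

From now on all populations start at the same density $x>0$, and
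$n\to\infty$. We treat two regimes together.
\begin{itemize}
\item[(F)] \emph{Fixed noise}: $\varepsilon=1$. Put $r_n=\log n$, $\beta=1$,
$\hat b=0$, $\hat\rho=0$, $H=G$.
\item[(S)] \emph{Small noise}: $\varepsilon=\varepsilon_n$, with
$\varepsilon_n^2\log n\to\beta\in(0,\infty)$. Put $r_n=1$, $\hat b=b$,
$\hat\rho=\rho$, $H=b\pi-\rho\Pi$.
\end{itemize}
The \emph{rescaled} process $X(t/r_n)$ has drift $b/r_n\to\hat b$ and variance
$\chi_n\sigma^2$, where $\chi_n=\varepsilon^2/r_n\sim\beta/\log n$. Its discount
rate is $\rho_n=\rho/r_n\to\hat\rho$. In both regimes $G\le H$, and $G\to H$
locally uniformly on $(0,\infty)$. Our structural assumption is the following.
\begin{itemize}
\item[(U)] $0<M:=\sup H<\infty$, and there is $\bar x\in[0,x]$ such that $H$
is strictly increasing on $(0,\bar x]$ and strictly decreasing on
$(\bar x,\infty)$.
\end{itemize}
If $\bar x=0$ we set $H(0)=M$. Since $H>0$ near $\bar x$, we have
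$\hat b(\bar x)\ge0$.

For $\lambda,y\ge0$ and $s>0$ define
\begin{equation}\label{I}
S_\lambda(y)=\int_0^y\frac{\hat b+\sqrt{\hat b^2+2\lambda\sigma^2}}{\sigma^2}(v)\,dv,
\qquad I(y,s)=\sup_{\lambda\ge0}\{S_\lambda(y)-\lambda s\},
\end{equation}
and let $Q(y)=S_0(y)=\int_0^y2\hat b^+\sigma^{-2}dv$. Thus $I(y,s)$ is the
Freidlin--Wentzell cost of extinction from $y$ within time $s$. Define the
\emph{safe level} $\ell$ and the \emph{target level} $z$ for the horizon $s$ by
\begin{equation}
\ell(s)=\sup\{y\ge0;\ I(y,s)<\beta\},\qquad z(s)=\max(\bar x,\ell(s)).
\end{equation}
We put $\ell(0)=0$ and $\ell(\infty)=\sup\{y;Q(y)<\beta\}$. Parts c) and d) of
the next lemma are standard large deviation estimates (cf.\ \cite{FW}). We
include their short proofs.

\begin{lemma}\label{ld}
Let $0<s<\infty$.

\noindent{\bf a)} $\ell:[0,\infty]\to[0,\infty]$ is continuous and
nondecreasing, and $I(y,s)-\beta$ has the sign of $y-\ell(s)$. If $\ell$ takes
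a finite value $y$ twice, then it keeps this value from then on, and
$Q(y)=\beta$.

\noindent{\bf b)} If $\dot\xi=\hat b(\xi)$ and $\xi(0)\ge z(s)$, then
$\xi(t)\ge z(s-t)$ for $0\le t<s$.

\noindent{\bf c)} If $0<y<\ell(s)$, there is $\nu>0$ such that
$p(y,s/r_n)\ge n^{\nu-1}$ for large $n$.

\noindent{\bf d)} If $y>\ell(s)$, there are $0<a<y<a'$ such that an
unharvested population started at $y$ leaves $(a,a')$ by time $s/r_n$ with
probability $o(1/n)$.
\end{lemma}

\begin{proof}
We shall use the identities
\begin{equation}\label{hj}
\tfrac12\sigma^2(S_\lambda')^2-\hat bS_\lambda'=\lambda,\qquad
s_\lambda:=\frac{\partial S_\lambda(y)}{\partial\lambda}
=\int_0^y\frac{dv}{\sqrt{\hat b^2+2\lambda\sigma^2}} .
\end{equation}

{\bf a)} Since $S_\lambda(y)$ grows like $\sqrt\lambda$, the supremum in
\eqref{I} is attained at some $\lambda_*$, which is locally bounded in
$(y,s)$. Hence $I$ is continuous. It is nondecreasing in $y$. For $y>0$ it is
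convex and nonincreasing in $s$, with limits $\infty$ at $s=0$ and $Q(y)$ at
$s=\infty$.

We claim that $I(y',s)>I(y,s)$ if $y'>y$ and $I(y,s)>0$. If $\lambda_*>0$, this
holds because $S_{\lambda_*}'>0$. If $\lambda_*=0$, then
$\int_0^ydv/|\hat b|\le s$, so the Lipschitz function $\hat b$ has no zero in
$[0,y]$. It is positive there since $S_0(y)>0$, and so $S_0(y')>S_0(y)$. This
proves the statement about the sign, and with it the continuity of $\ell$. If
$I(y,\cdot)$ equals $\beta$ at two points, then by convexity and monotonicity
it is constant from the first of them on.

{\bf b)} Since $\hat b(\bar x)\ge0$, we have $\xi\ge\bar x$. By \eqref{hj},
$\frac d{dt}S_\lambda(\xi(t))\ge-\lambda$. Hence
$I(\xi(t),s-t)\ge I(\xi(0),s)\ge\beta$.

{\bf c)} Here and in d) we use rescaled time. For $\lambda>\lambda_*$ we have
$s_\lambda<s$, and $S_\lambda(y)-\lambda s_\lambda\to I(y,s)$ as
$\lambda\downarrow\lambda_*$. Fix $\lambda>\lambda_*$ with
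$S_\lambda(y)-\lambda s_\lambda<\beta$. Use Girsanov's theorem to add the drift
$-\sigma^2S_\lambda'$ until time $s$ or the exit from $(0,y+1)$, and call the
new measure $\tilde P$. Under $\tilde P$ the path converges in probability to
the solution of $\dot\xi=-(\hat b^2+2\lambda\sigma^2)^{1/2}(\xi)$. This
solution reaches $0$ with nonzero speed at the time $s_\lambda<s$. Moreover,
in $\tilde P$-probability,
\[
\chi_n\log\frac{d\tilde P}{dP}\to\frac12\int_0^{s_\lambda}
(\sigma S_\lambda')^2(\xi(t))dt=S_\lambda(y)-\lambda s_\lambda ,
\]
where the equality follows from \eqref{hj}. So the extinction probability is
at least $\exp(-(S_\lambda(y)-\lambda s_\lambda+o(1))/\chi_n)$.

{\bf d)} Let $\mathcal A_n$ be the generator. The function
$f(v)=(1+v)^{1/\chi_n}$ satisfies $\mathcal A_nf\le Cf/\chi_n$ on
$[0,\infty)$. By optional stopping, an exit through $a'$ by time $s$ has
probability at most $(e^{Cs}(1+y)/(1+a'))^{1/\chi_n}$. This is $o(1/n)$ if
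$a'$ is large. Choose $\lambda>0$ and $a>0$ with
$S_\lambda(y)-S_\lambda(a)-\lambda s>\beta$. The function
$f=e^{-S_\lambda/\chi_n}$ has a Lipschitz derivative on $[a,a']$, and
$\mathcal A_nf=(\lambda+o(1))f/\chi_n$ a.e.\ there, uniformly. So an exit
through $a$ by time $s$ has probability at most
$\exp(-(S_\lambda(y)-S_\lambda(a)-\lambda s-o(1))/\chi_n)=o(1/n)$.
\end{proof}

The longest horizon for which the initial density is safe is
$\theta_x=\sup\{s;\ell(s)\le x\}$. It is infinite if $Q(x)>\beta$. It is finite
if $Q(x)<\beta$, which is always the case in regime (F). In both cases
Lemma~\ref{ld}~a) gives $\ell(\theta)<x$ for $\theta<\theta_x$. For
$0\le\theta\le\theta_x$ put
\begin{equation}\label{w}
w(\theta)=\int_0^\theta e^{-\hat\rho t}H(z(\theta-t))dt,\qquad
F(\theta)=-\int_0^\theta e^{\hat\rho s}\,dH(z(s)).
\end{equation}
Then $w$ is continuous on $[0,\theta_x]$, also when $\theta_x=\infty$, and $F$
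is nondecreasing. Finally let
\begin{equation}
\theta^*=\sup\{\theta\le\theta_x;\ F(\theta)<M\}\in(0,\infty].
\end{equation}
We call strategies $\gamma^n$ \emph{nearly optimal} if
$\Phi_n-J^{(\gamma^n)}=o(n/r_n)$.

\begin{theorem}\label{main}
Consider regime {\rm(F)} or {\rm(S)}. Assume {\rm(U)} and $Q(x)\ne\beta$.

\noindent{\bf a)} We have
\begin{equation}
\lim_{n\to\infty}r_nW_n=\max_{0\le\theta\le\theta_x}w(\theta)=w(\theta^*).
\end{equation}
{\bf b)} If $\theta_x=\infty$, assume also that $F(\infty)\ne M$. Then under
all nearly optimal strategies $r_nT\to\theta^*$ in probability, and for every
$t_1<\theta^*$
\begin{equation}\label{profile}
E\int_0^{t_1}\frac1n\sum_{i=1}^n
\min\big(1,|X_i(t/r_n)-z(\theta^*-t)|\big)dt\to0 .
\end{equation}
\end{theorem}

So if $Q(x)>\beta$ and $F(\infty)<M$, the harvest is \emph{sustained} at the
constant level $z(\infty)$. If $Q(x)>\beta$ and $F(\infty)>M$, then sustained
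harvesting is possible, but it is better to run all populations down by the
deadline $\theta^*$.

\begin{proof}
Throughout the proof, $X$ and $T$ refer to rescaled time. Write
$w(\theta)=e^{-\hat\rho\theta}\int_0^\theta e^{\hat\rho s}H(z(s))ds$.
Differentiation and an integration by parts give
\begin{equation}\label{wprime}
w'(\theta)=H(z(\theta))-\hat\rho w(\theta)=e^{-\hat\rho\theta}(M-F(\theta)).
\end{equation}
Hence $\theta^*$ maximizes $w$. If there is another maximizer, then $F=M>0$ on
an interval. On this interval $\ell$ exceeds $\bar x$ and is constant. By
Lemma~\ref{ld}~a) this forces $\theta_x=\infty$ and $F(\infty)=M$. So the
maximizer is unique under the assumptions of b).

{\bf a)} \emph{Upper bound.} Take arbitrary strategies $\gamma^n$ and put
$\Theta=T\wedge\theta_x$. Fix $t<\theta_x$ and $\eta>0$. Consider the finitely
many $y\in\{\eta,2\eta,\ldots\}$ for which $y\le x$ and
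$s(y)=\inf\{s;\ell(s)\ge y+\eta\}$ is finite. Since $y<\ell(s(y))$,
Lemma~\ref{ld}~c) and \eqref{comp} give
\begin{equation}\label{few}
P\big(T>t+s(y),\ \#\{i;X_i(t)\le y\}\ge\eta n\big)\le e^{-\eta n^\nu}\to0 .
\end{equation}
Suppose that none of these events occurs and that $t<\Theta$. We claim that
fewer than $\eta n$ populations have $X_i(t)\le\ell(\Theta-t)-2\eta$. This is
trivial if $\ell(\Theta-t)\le2\eta$. Otherwise choose the multiple $y$ of
$\eta$ with $\ell(\Theta-t)-2\eta\le y<\ell(\Theta-t)-\eta$. Then $y\le x$ and
$s(y)<\Theta-t\le T-t$, and the claim follows.

Let $\mathbb M_n$ be the product of $P$, the measure $e^{-\rho_nt}dt$ and the
uniform distribution of the index $i$, restricted to $\{t<\Theta\}$. Either
$\theta_x<\infty$ or $\rho_n=\rho$. So the masses of the $\mathbb M_n$ are
bounded, and dominated convergence in $t$ shows that
\begin{equation}\label{safe}
(\ell(\Theta-t)-X_i(t))^+\to0\qquad\hbox{in $\mathbb M_n$-measure.}
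\end{equation}
Put $\Delta=H(X_i(t))-H(z(\Theta-t))$. This is bounded above, because
$z(\Theta-t)\in[\bar x,x]$. The function $y\mapsto H(\max(y,\bar x))$ is
continuous and nonincreasing, and it dominates $H$. Therefore \eqref{safe}
gives $\int\Delta^+d\mathbb M_n\to0$.

If $\theta_x<\infty$, then Lemma~\ref{ld}~c) and \eqref{comp} give
\begin{equation}\label{late}
P(T>\theta_x+\eta)\le e^{-n^\nu}.
\end{equation}
So the times after $\theta_x$ contribute at most
$M(\eta+e^{-n^\nu}/\rho_n)=M\eta+o(1)$ to $r_nR$, and $\eta$ is arbitrary.
Since $G\le H$, Lemma~\ref{rep}~a) yields
\begin{equation}\label{upper}
r_n\Big(\frac{J^{(\gamma^n)}}n-\Pi(x)\Big)\le Ew(\Theta)
-\int\Delta^-d\mathbb M_n+o(1).
\end{equation}
Hence $\limsup r_nW_n\le w(\theta^*)$.

\emph{Lower bound.} Fix $0<\theta<\theta_x$ and an integer $m$. At the times
$t_k=k\theta/m$, $0\le k<m$, reduce every population which exceeds
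$y_k=z(\theta-t_k)+1/m$ to that level. At any time, $X_i$ coincides with one
of the $m+1$ unharvested paths driven by $B_i$ and started from $(0,x)$ or
from some $(t_k,y_k)$. Lemma~\ref{ld}~d) applies to each of them. So there are
$0<a<a'$ such that, with probability tending to $1$, none of the $n$
populations leaves $(a,a')$ before $\theta$. Let $\tau$ be the minimum of
$\theta$ and the first such exit time. This defines a confined pair.

As $n\to\infty$, $X_1(t)$ converges in probability to the path $\xi^m(t)$
which starts from $x$, follows $\dot\xi=\hat b(\xi)$ and undergoes the same
reductions. By symmetry, bounded convergence and Lemma~\ref{rep}~b),
\[
\liminf_{n\to\infty}r_nW_n\ge\int_0^\theta e^{-\hat\rho t}H(\xi^m(t))dt .
\]
Lemma~\ref{ld}~b) gives $\xi^m(t)\ge z(\theta-t)$, while
$\xi^m(t_k)\le y_k$. Hence $\xi^m(t)\to z(\theta-t)$ boundedly as
$m\to\infty$, and the integral tends to $w(\theta)$. Since $w$ is continuous,
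a) follows.

{\bf b)} For nearly optimal strategies the left side of \eqref{upper} tends to
$\max w$. Thus $Ew(\Theta)\to\max w$ and $\int\Delta^-d\mathbb M_n\to0$. The
first fact and the uniqueness of the maximizer give $\Theta\to\theta^*$ in
probability. By \eqref{late} the same holds for $T$.

Fix $\eta>0$ and write $z=z(\Theta-t)$. If $X_i(t)\ge z+\eta$, or if
$X_i(t)\le z-\eta$ and $z=\bar x$, then by (U) $\Delta$ is less than a negative
constant which depends only on $\eta$. The remaining way of having
$|X_i(t)-z|\ge\eta$ is that $X_i(t)\le\ell(\Theta-t)-\eta$, and this is covered
by \eqref{safe}. So $X_i(t)-z(\Theta-t)\to0$ in $\mathbb M_n$-measure. Since
$z$ is continuous and $\Theta\to\theta^*$, we obtain \eqref{profile}.
\end{proof}

In regime (F) we have $I(y,s)=U(y)^2/(2s)$, where $U(y)=\int_0^ydv/\sigma(v)$.
Hence $U(\ell(s))=\sqrt{2s}$, and a change of variable in \eqref{w} gives the
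following.

\begin{cor}\label{fixed}
Let the noise be fixed and assume {\rm(U)}. Put $g(y)=G(\max(y,\bar x))$ and
$x_0=\sup\{y;G(y)>0\}$. Then
\begin{equation}
\lim_{n\to\infty}W_n\log n=\int_0^{x\wedge x_0}g(y)\frac{U(y)}{\sigma(y)}dy .
\end{equation}
Under all nearly optimal strategies, $T\log n\to\frac12U(x\wedge x_0)^2$ in
probability.
\end{cor}

\section{Examples}

We now evaluate the criterion of Theorem~\ref{main} in regime (S).

\begin{example}\rm
Consider Brownian populations with a constant price:
\begin{equation}\label{bm}
dX_i(t)=\mu\,dt+\varepsilon_ndB_i(t)-d\gamma_i(t),\qquad\pi=1,\qquad
\varepsilon_n^2\log n\to\beta ,
\end{equation}
where $\mu,\beta>0$. Here $H(y)=\mu-\rho y$, so (U) holds with $\bar x=0$ and
$M=\mu$. From \eqref{I} we get $I(y,s)=(y+\mu s)^2/(2s)$ for $s\le y/\mu$, and
$I(y,s)=Q(y)=2\mu y$ for larger $s$. With $s_c=\beta/(2\mu^2)$ it follows that
\[
\ell(s)=\sqrt{2\beta s}-\mu s\quad(s\le s_c),\qquad
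\ell(s)=\frac\beta{2\mu}\quad(s\ge s_c).
\]
Let $x>\beta/(2\mu)$, so that $\theta_x=\infty$. Put $q=\sqrt{\rho s_c}$, and let
$\mathcal D(u)=e^{-u^2}\int_0^ue^{v^2}dv$ be Dawson's integral. For
$\theta=u^2/\rho\le s_c$ we find
\[
F(\theta)-M=\rho\mu\int_0^\theta e^{\rho s}\big(\sqrt{s_c/s}-1\big)ds-\mu
=\mu e^{u^2}\big(2q\mathcal D(u)-1\big).
\]
The function $F$ is strictly increasing up to $s_c$ and constant afterwards.
So $F(\infty)-M$ has the sign of $2q\mathcal D(q)-1$, which is the sign of
$\int_0^qe^{v^2}dv-e^{q^2}/(2q)$. The last expression has derivative
$e^{q^2}/(2q^2)$ and increases from $-\infty$ to $\infty$. Its zero is the
point $q_*=0.92413\ldots$ at which $\mathcal D$ is maximal. When $q>q_*$,
\eqref{wprime} gives $w(\theta^*)=\mu/\rho-\ell(\theta^*)$.
\end{example}

Together with Theorem~\ref{main}, this computation proves the following.

\begin{theorem}
In the model \eqref{bm} let $x>\beta/(2\mu)$, and put
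\begin{equation}
\beta_*=2q_*^2\,\frac{\mu^2}\rho=1.708\ldots\,\frac{\mu^2}\rho .
\end{equation}
{\bf a)} If $\beta<\beta_*$, then $W_n\to\mu/\rho-\beta/(2\mu)$. Under all
nearly optimal strategies $T\to\infty$ in probability, and the populations are
held at the level $\beta/(2\mu)$ in the sense of \eqref{profile}.

\noindent{\bf b)} If $\beta>\beta_*$, let $q=\sqrt{\rho\beta/(2\mu^2)}$ and let
$u$ be the unique solution of $2q\mathcal D(u)=1$ in $(0,q)$. Then
\[
W_n\to\frac\mu\rho\,(1-2qu+u^2).
\]
Under all nearly optimal strategies $T\to\theta^*=u^2/\rho$ in probability, and
the populations follow the curve $\sqrt{2\beta(\theta^*-t)}-\mu(\theta^*-t)$ in
the sense of \eqref{profile}.
\end{theorem}

\paragraph{Remark}
The deadline is discontinuous at the transition. As $\beta\downarrow\beta_*$
it tends to the finite value $q_*^2/\rho=0.854\ldots/\rho$. Note also that
sustained harvesting beats immediate liquidation for all $\beta<2\mu^2/\rho$.
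A comparison of these two policies alone would give the wrong threshold.

\begin{example}\rm
Take the logistic model of \cite{AS} with the price used in
\cite[Example~3.3]{ALO}. An unharvested population never reaches $0$ in this
model, so we regard it as lost when its size $v$ falls to a given level
$\zeta>0$. With $y=v-\zeta$ the data are
\[
b(y)=\mu v(1-v/K),\qquad\sigma(y)=v,\qquad\pi(y)=v^{-1/2},
\]
where $\mu,K>0$. Then
\[
H(y)=\sqrt v\,(\mu-2\rho-\mu v/K)+2\rho\sqrt\zeta .
\]
Suppose that $\bar x=K(\mu-2\rho)/(3\mu)-\zeta$ is positive and that
$x\ge\bar x$. Then (U) holds. Moreover
$Q(y)=2\mu[\log(v/\zeta)-(v-\zeta)/K]$ for $v\le K$, and $Q$ is constant for
$v\ge K$. Theorem~\ref{main} gives three cases.

If $\beta<Q(\bar x)$, then $F=0$ and $W_n\to M/\rho$. The populations are held
at $\bar x$, and in the limit the first extinction rule costs nothing.

If $Q(\bar x)<\beta<Q(x)$, the populations are sustained at the higher level
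$y$ given by $Q(y)=\beta$ when $F(\infty)<M$. They are run down when
$F(\infty)>M$.

If $\beta>Q(x)$, the deadline is finite. For $\beta>Q(K-\zeta)$ this is so
however large the initial stocks are.
\end{example}

\section{A Sharper Estimate in a Special Case}

We return to fixed noise and consider $n$ identical copies of the population
in \cite[Example~3.1]{ALO}, with a general power price:
\begin{equation}\label{pow}
dX_i(t)=\mu\,dt+\sigma\,dB_i(t)-d\gamma_i(t),\qquad\pi(y)=y^{-\alpha}.
\end{equation}
Here $\mu,\sigma>0$ and $0\le\alpha<1$ are constants. We have
\begin{align*}
G(y)&=y^{-\alpha-1}\Big(\mu y-\frac{\alpha\sigma^2}2-\frac{\rho y^2}{1-\alpha}\Big),\\
G'(y)&=y^{-\alpha-2}\Big(\frac{\alpha(1+\alpha)\sigma^2}2-\alpha\mu y-\rho y^2\Big).
\end{align*}
So $G$ is unimodal, and its peak $\bar x$ is positive unless $\alpha=0$. If
$(1-\alpha)\mu^2\le2\alpha\rho\sigma^2$, then $G\le0$ and $W_n=0$. Otherwise
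let $x_0$ be the largest zero of $G$, and let $g(y)=G(\max(y,\bar x))$ as before.

Without harvesting, $x^2/(2\sigma^2T)-\log n+\frac12\log\log n$ is bounded in
probability (cf.\ \cite{L}). This suggests that $\log n$ in
Corollary~\ref{fixed} should be refined to $\log n-\frac12\log\log n$. In fact
the sign is reversed. Along the optimal curve, harvests made at all times
contribute to the risk of extinction at the same deadline, and these
contributions add up.

\begin{theorem}
In the model \eqref{pow} assume that $(1-\alpha)\mu^2>2\alpha\rho\sigma^2$ and
$x>x_0$. Then, as $n\to\infty$,
\begin{equation}
W_n=\frac{\kappa}{\log n+\frac12\log\log n+O(1)},\qquad
\kappa=\frac1{\sigma^2}\int_0^{x_0}y\,g(y)dy .
\end{equation}
For $\alpha=0$ we have $x_0=\mu/\rho$ and $\kappa=\mu^3/(6\rho^2\sigma^2)$.
\end{theorem}

\begin{proof}
A linear time change divides $\mu$, $\rho$ and $G$ by $\sigma^2$, so we may take
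$\sigma=1$. Time is not rescaled any further. Below, $n$ is large and $c,C$
denote positive constants which depend only on $\mu,\rho,\alpha,x$. Let
$\phi_s$ be the density of $B_1(s)$ and let $\Psi(v)=P(B_1(1)>v)$. Recall that
$2\Psi(v)\le e^{-v^2/2}$ for $v\ge0$. Put
\[
L=\log n,\qquad\Lambda=L+\tfrac12\log L,\qquad\ell_n(s)=\sqrt{2\Lambda s}.
\]
Then $e^{-\Lambda}=1/(n\sqrt L)$, and for all $\theta>0$
\begin{equation}\label{det}
\int_0^\theta g(\ell_n(s))ds=\frac1\Lambda\int_0^{\ell_n(\theta)}yg(y)dy
\le\frac\kappa\Lambda,
\end{equation}
with equality if $\ell_n(\theta)=x_0$. It suffices to prove that
$|W_n-\kappa/\Lambda|\le CL^{-2}$.
\medskip

\noindent\emph{Lower bound.} Let $\theta=x_0^2/(2\Lambda)$. On $[0,\theta]$,
reflect every population downwards at the nonincreasing barrier
$m(t)=L^{-1}+\max(\bar x,\ell_n(\theta-t))$. Since $m(0)=L^{-1}+x_0\le x$, this
means that
\[
\gamma_i(t)=\max_{u\le t}\big(x+\mu u+B_i(u)-m(u)\big).
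\]
Let $\tau$ be the minimum of $\theta$ and the first time at which some
population reaches $1/L$. The pair $(\gamma,\tau)$ is confined.

Let $1\le r<\Lambda$ and $\theta'=\theta(1-r/\Lambda)$. The function
$f(s,y)=2\Psi(y/\sqrt s)$ solves the heat equation, with $f(s,0)=1$ and
$f_y=-2\phi_s\le0$. Apply It\^o's formula to $f(\theta'-t,X_1(t)-1/L)$. Since
$\mu>0$ and $\gamma_1$ increases only at the barrier, the probability that
$X_1$ reaches $1/L$ before $\theta'$ is at most
\[
f(\theta',x_0)+E\int_{(0,\theta')}2\phi_{\theta'-t}\big(m(t)-1/L\big)d\gamma_1(t).
\]
The first term is at most $e^{-\Lambda-r}$. With $s=\theta'-t$ we have
$(m(t)-1/L)^2\ge2\Lambda s+2r\theta$. So the integrand is at most
\[
s^{-1/2}e^{-\Lambda-r\theta/s}\le\theta^{-1/2}e^{-\Lambda-r}\le Ce^{-r}/n .
\]
Also $E\gamma_1(\theta)\le C$. Summing over the populations, we get
$P(\tau<\theta')\le Ce^{-r}$. Integration over $r$ gives
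\begin{equation}\label{early}
E(\theta-\tau)\le C\theta/\Lambda\le CL^{-2}.
\end{equation}

The gap $D=m-X_1$ satisfies $0\le D(t)\le2\max_{u\le\theta}|B_1(u)|$. Hence
$ED(t)^2\le C/L$ and $ED(t)^6\le C/L^3$. For $t<\tau$ we claim that
\[
G(X_1)\ge G(m)-CD^2-CL^2D^6 .
\]
If $X_1\ge\bar x$, this holds by monotonicity. If $\bar x/2\le X_1<\bar x$, it
holds because $G'(\bar x)=0$. If $1/L\le X_1<\bar x/2$, it holds because
$G(X_1)\ge-CL^2$ and $D\ge\bar x/2$. Finally,
$e^{-\rho t}G(m(t))=g(\ell_n(\theta-t))+O(1/L)$, and this is bounded on
$[0,\theta]$. By symmetry, \eqref{det} and \eqref{early},
\[
W_n\ge R(\gamma,\tau)\ge\kappa/\Lambda-CL^{-2}.
\]

\noindent\emph{Upper bound.} By Lemma~\ref{rep}~b) it suffices to consider a
confined pair with $\gamma$ continuous and $\gamma(0)=0$. Then $\tau<T$. The
harvester may choose the deadline adaptively, so we must treat all deadlines
at once. Put
\[
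\delta=L^{-5/3},\qquad\bar\theta=\frac{x^2}{2(L-2\log L)} .
\]
Let $\mathcal T$ be the set of integer multiples of $L^{-2}$ in
$[2\delta,\bar\theta]$. It has at most $CL$ elements. For $0<s\le\bar\theta$,
\begin{equation}\label{basic}
\ell_n(s)\le x+\frac{C\log L}L,\qquad\ell_n'(s)=\frac{\ell_n(s)}{2s}\ge cL,
\qquad s^{-1/2}\ge c\sqrt L .
\end{equation}
Since $p(x,\bar\theta)\ge\Psi((x+\mu\bar\theta)/\sqrt{\bar\theta})\ge cL^{3/2}/n$,
\eqref{comp} gives $P(T>\bar\theta)\le1/n$.
\medskip

\emph{Step 1: the risk that is survived is bounded.} Let
$h(y)=\Psi((y+\mu\delta)/\sqrt\delta)$, so that $h(y)\le p(y,\delta)$. Put
\[
Y_\theta=\sum_ih(X_i(\theta-\delta)),\qquad
Y=\max\{Y_\theta;\ \theta\in\mathcal T,\ \theta<T\},
\]
with $\max\emptyset=0$. Let $\theta_r$ be the first $\theta\in\mathcal T$ with
$Y_\theta>r$. If $Y>r$, then $T>\theta_r$. The event $\{\theta_r=\theta\}$
belongs to $\mathcal F_{\theta-\delta}$, so \eqref{comp} gives
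$P(T>\theta,\theta_r=\theta)\le e^{-r}P(\theta_r=\theta)$. Summing over
$\theta$, we get $P(Y>r)\le e^{-r}$. Thus
\begin{equation}\label{EY}
EY\le1 .
\end{equation}

\emph{Step 2: harvesting creates risk.} Let $\psi=\min(\frac12,Lh)$, and for
$s\ge\delta$ put
\[
k(s,y)=1-E\psi\big(y+\mu(s-\delta)+B_1(s-\delta)\big)\in[\tfrac12,1].
\]
For $\theta\in\mathcal T$ and $t\le\theta-\delta$ define
\[
A_\theta(t)=\sum_i\int_0^t\frac{k_y}{k}(\theta-u,X_i(u))\,d\gamma_i(u),\qquad
Z_\theta(t)=e^{A_\theta(t)}\prod_ik(\theta-t,X_i(t)).
\]
We have $k_y\ge0$ and $dk(\theta-t,X_i)=k_y(dB_i-d\gamma_i)$. Since the $B_i$
are independent, $Z_\theta$ is a positive local martingale, and
$Z_\theta(0)\le1$. Hence $P(Z_\theta(\theta-\delta)>n)\le1/n$. Let $\Omega_0$ be
the event that $T\le\bar\theta$ and $Z_\theta(\theta-\delta)\le n$ for all
$\theta\in\mathcal T$. Then $P(\Omega_0)\ge1-CL/n$. Since
$k(\delta,\cdot)=1-\psi\ge e^{-2Lh}$, we have on $\Omega_0$
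\begin{equation}\label{A}
A_\theta(\theta-\delta)\le L(1+2Y_\theta)\qquad\hbox{for all }\theta\in\mathcal T .
\end{equation}

\emph{Step 3: the risk per unit harvested below the curve.} We claim that
\begin{equation}\label{ky}
k_y(s,y)\ge\frac{cL^2}n\,(\ell_n(s)-y)\qquad
\hbox{for }2\delta\le s\le\bar\theta,\ 0\le y\le\ell_n(s).
\end{equation}
Write $l=\ell_n(s)$ and $y'=y+\mu s$. Define $v_0$ by
$L\Psi(v_0/\sqrt\delta)=\frac12$, so that $0<v_0\le\sqrt{2\delta\log L}$. Then
\[
k_y(s,y)=L\int_{v_0}^\infty\phi_\delta(v)\phi_{s-\delta}(v-y')dv .
\]
Suppose first that $y\ge l/2$. The integrand is $\phi_s(y')$ times a normal
density in $v$ with mean $\delta y'/s$. By \eqref{basic} this mean is at least
$c\delta L$, which exceeds $v_0$. Hence $k_y\ge\frac12L\phi_s(y')$. Furthermore
\[
\frac{y'^2}{2s}\le\frac{yl}{2s}+C=\Lambda-\frac l{2s}(l-y)+C .
\]
By \eqref{basic} we get $k_y\ge cL^{3/2}e^{-\Lambda}e^{cL(l-y)}$, which implies
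\eqref{ky}.

Now suppose that $y\le l/2$. The measure $L\phi_\delta(v)dv$ has mass $\frac12$
on $(v_0,\infty)$. Since $l/2\ge\sqrt{\Lambda\delta}$, at least $\frac14$ of
mass lies in $(v_0,l/2]$. For such $v$ we have $|v-y'|\le l/2+\mu s$. Also
$s-\delta\ge s/2$. Hence $k_y\ge c\,e^{-l^2/(4s)}=c\,e^{-\Lambda/2}$. This is
much larger than $L^2/n$, and $l\le C$, so \eqref{ky} holds here too.
\medskip

\emph{Step 4: the mean shortfall.} For $\theta\in\mathcal T$ put
\[
D_i(t)=(\ell_n(\theta-t)-X_i(t))^+,\qquad
N_\theta=\frac1n\sum_i\int_0^{(\theta-2\delta)\wedge T}D_i\,dB_i .
\]
Before $T$ we have $D_i\le C$, so $EN_\theta^2\le C/n$. Therefore
$N=\max_{\theta\in\mathcal T}|N_\theta|$ satisfies $EN\le CL/\sqrt n$. On
$\Omega_0\cap\{\theta<T\}$, the estimates \eqref{A} and \eqref{ky} give
\begin{equation}\label{Dg}
\frac1n\sum_i\int_0^{\theta-2\delta}D_i\,d\gamma_i\le\frac CL(1+Y).
\end{equation}
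By It\^o's formula,
\[
d\big(\tfrac12D_i^2\big)=-D_i\big(\ell_n'(\theta-t)+\mu\big)dt
+\tfrac12\mathbf 1_{\{D_i>0\}}dt-D_idB_i+D_id\gamma_i .
\]
Integrate over $[0,\theta-2\delta]$ and average over $i$. By \eqref{basic} we
have $\ell_n'\ge cL$ and $D_i(0)^2+\theta\le C/L$, and the last term is bounded
by \eqref{Dg}. On the remaining interval,
$\int_{\theta-2\delta}^\theta D_i\,dt\le2\delta\ell_n(2\delta)\le CL^{-2}$. We
conclude that
\begin{equation}\label{short}
\frac1n\sum_i\int_0^\theta D_i\,dt\le\frac C{L^2}(1+Y)+CN
\qquad\hbox{on }\Omega_0\cap\{\theta<T\}.
\end{equation}

\emph{Step 5: conclusion.} Let
$\mathcal R=\int_0^\tau e^{-\rho t}\frac1n\sum_iG(X_i)dt$, so that
$R(\gamma,\tau)=E\mathcal R$. We always have $\mathcal R\le M/\rho$. If no point
of $\mathcal T$ lies in $[0,\tau]$, then $\mathcal R\le3M\delta\le\kappa/\Lambda$.
Otherwise let $\theta$ be the last such point. Then $\theta<T$, and on
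$\Omega_0$ we have $\tau-\theta\le L^{-2}$. The function $g$ dominates $G$, is
nonincreasing, and is Lipschitz on bounded sets. So for $t\le\theta$,
\[
e^{-\rho t}G(X_i(t))\le g(\ell_n(\theta-t))+CD_i(t)+C/L .
\]
By \eqref{det} and \eqref{short}, we have
$\mathcal R\le\kappa/\Lambda+CL^{-2}(1+Y)+CN$ on $\Omega_0$. Take expectations
and use \eqref{EY}. This gives $R(\gamma,\tau)\le\kappa/\Lambda+CL^{-2}$.
\end{proof}

\paragraph{Remark}
A fixed common threshold, which is optimal for one population with a constant
price \cite{JS}, loses more than half of the premium when $n$ is large. Let
$\alpha=0$ and $x>\mu/\rho$, and reflect every population at a level
$y\in(0,x]$. By \eqref{comp}, for each $\eta>0$ we have
$T\log n\le y^2/(2\sigma^2)+\eta$ outside an event of probability $o(1/\log n)$.
Also $X_i(t)\ge y-2\sigma\max_{u\le t}|B_i(u)|$. So, even with a final
liquidation at a freely chosen stopping time $\tau\le T$,
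\[
\limsup_{n\to\infty}R(\gamma,\tau)\log n\le\frac{y^2(\mu-\rho y)^+}{2\sigma^2}
\le\frac{2\mu^3}{27\rho^2\sigma^2}=\frac49\,\kappa .
\]

\end{document}
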